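\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}
\title{The Flattening Nuclear Norms of a Tensor with No Large Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a nonzero real $3$-tensor, let $\rho_i$ be the nuclear norm of its matrix flattening in mode $i$ divided by its tensor nuclear norm. We consider sequences of tensors, of arbitrary dimensions, whose largest trace in orthonormal bases is negligible compared with their nuclear norm. We show that the possible limits of $(\rho_1,\rho_2,\rho_3)$ are exactly the points of $[0,1]^3$ with $\sum_i\sqrt{1-\rho_i^2}\geq 1$. In particular, if the average of the $\rho_i$ is at least $2\sqrt2/3+\varepsilon$, then some trace of the tensor is at least $c(\varepsilon)>0$ times its nuclear norm, whatever the dimensions. The constant $2\sqrt2/3$ is sharp. For $N$-tensors, with traces taken along families that are orthonormal in three of the modes, the region is $\sum_i\sqrt{1-\rho_i^2}\geq N-2$ and the threshold is $2\sqrt{N-1}/N$.
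\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The tensor nuclear norm gives strong guarantees in tensor completion \cite{yuan-zhang}, but it is NP-hard to compute \cite{friedland-lim}. It is therefore often replaced by the average $\|\mathcal A\|_{\#}$ of the nuclear norms of the matrix flattenings \cite{gandy}. Hu \cite{hu} showed that each flattening nuclear norm is a lower bound for the tensor nuclear norm $\|\mathcal A\|_\ast$, bounded the loss in terms of the dimensions, and gave a sufficient criterion for there to be no loss. His criterion yields a decomposition of the tensor into orthogonal rank one terms, and for a diagonal tensor there is no loss in any mode.

Later work has mostly followed two lines. One studies worst case ratios between tensor norms and their computable substitutes \cite{li,lnsu,he}. The other starts from an orthogonal decomposition and deduces the values of the norms \cite{derksen,friedland-lim,wang}. The closest converse we know is exact: Thapliyal \cite{thapliyal} proved that a tripartite pure quantum state is diagonal in suitable orthonormal bases if all its two-party marginals are separable. The joint range of the \emph{spectral} norms of the flattenings, for a given Hilbert--Schmidt norm, is studied in \cite{domanov}. To our knowledge, none of this work says what structure is forced when the flattenings retain only a fixed fraction of the nuclear norm.

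This article asks how much of the nuclear norm the flattenings can retain simultaneously when the tensor has no large diagonal. We measure diagonals by the largest trace in orthonormal bases, the objective used for approximate diagonalization in \cite{martin,begovic}. For $3$-tensors a first guess is $2/3$. It is reached in the limit by the direct sum of three large identity matrices, one placed in each pair of modes. The answer is $2\sqrt2/3\approx0.943$. More precisely, for real $3$-tensors whose largest trace is $o(\|\mathcal A\|_\ast)$, the limits of the ratios $\rho_i=\|A_{(i)}\|_\ast/\|\mathcal A\|_\ast$ fill exactly the part of $[0,1]^3$ where
\[
\sqrt{1-\rho_1^2}+\sqrt{1-\rho_2^2}+\sqrt{1-\rho_3^2}\geq1.
\]
The error in this inequality has an explicit bound that does not involve the dimensions. The region stays the same if we also exclude large diagonals that are orthonormal in only two modes. As a result, two tight flattenings force a decomposition that is orthonormal in two modes, but this has no approximate version that is uniform in the dimensions.

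Sections~\ref{sec:nuclear} and \ref{sec:levels} contain the tools. The main theorem for $3$-tensors is in Section~\ref{sec:bound}, and higher orders are treated in Section~\ref{sec:general}. The auxiliary results are proved for every order, since this takes no extra work.

\section{Tensor Nuclear Norm and Traces}\label{sec:nuclear}
Throughout, $N\geq3$ and all tensors are real. The entries of $\mathcal A\in\mathbb R^{I_1\times\dots\times I_N}$ are written $a_{\mathbf n}$, with $\mathbf n=(n_1,\dots,n_N)$. The entrywise inner product induces the norm $\|\cdot\|_{\HS}$. The \textit{spectral norm} $\|\mathcal A\|$ is the maximum of $\langle\mathcal A,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle$ over unit vectors. Its dual is the \textit{nuclear norm}, which satisfies \cite{friedland-lim}
\begin{equation}\label{decomp}
\|\mathcal A\|_\ast=\min\Big\{\sum_s\lambda_s : \mathcal A=\sum_s\lambda_s\,\mathbf x_{1,s}\otimes\dots\otimes\mathbf x_{N,s},\ \lambda_s>0,\ \|\mathbf x_{i,s}\|=1\Big\}.
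\end{equation}
The \textit{matrix flattening} $A_{(i)}$ has rows indexed by $n_i$ and columns indexed by $(n_j)_{j\neq i}$. By \eqref{decomp}, $\|A_{(i)}\|_\ast\leq\|\mathcal A\|_\ast$; this is the lower bound of \cite{hu}. For $\mathcal A\neq0$ put
\[
\rho_i(\mathcal A):=\frac{\|A_{(i)}\|_\ast}{\|\mathcal A\|_\ast},\qquad
\boldsymbol\rho(\mathcal A):=(\rho_1(\mathcal A),\dots,\rho_N(\mathcal A)),\qquad
\|\mathcal A\|_{\#}:=\frac1N\sum_{i=1}^N\|A_{(i)}\|_\ast .
\]
The norms above are unchanged by an orthogonal change of basis in a mode and by adding zero slices. None of them increases when an orthogonal projection is applied in a mode.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $J_{i,t}\subset\{1,\dots,I_i\}$ for $t=1,\dots,m$, and suppose that for at least two modes $i$ the sets $J_{i,1},\dots,J_{i,m}$ are pairwise disjoint. Let $\mathcal A_t$ agree with $\mathcal A$ on $J_{1,t}\times\dots\times J_{N,t}$ and vanish elsewhere. Then $\sum_t\|\mathcal A_t\|_\ast\leq\|\mathcal A\|_\ast$. In particular, the nuclear norm is additive on direct sums.
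\end{lemma}

\begin{proof}
For $\mathcal A=\mathbf x_1\otimes\dots\otimes\mathbf x_N$ with unit factors, the sum is $\sum_t\prod_i\|\mathbf x_i|_{J_{i,t}}\|$. This is at most $1$ by the Cauchy--Schwarz inequality in the two given modes. The general case follows from \eqref{decomp} and the triangle inequality.
\end{proof}

For $k=2,3$, call a tensor
\[
\mathcal D=\sum_{s=1}^r\mathbf u_{1,s}\otimes\dots\otimes\mathbf u_{N,s}
\]
a \textit{$k$-diagonal} if all the $\mathbf u_{i,s}$ are unit vectors and $\{\mathbf u_{i,1},\dots,\mathbf u_{i,r}\}$ is orthonormal for at least $k$ modes $i$. Define
\[
\tr_k(\mathcal A):=\max\{\langle\mathcal A,\mathcal D\rangle : \mathcal D\text{ is a $k$-diagonal}\}.
\]
For $N=3$, $\tr_3(\mathcal A)$ is the largest value of $\sum_sa_{sss}$ over all choices of orthonormal bases in the three modes.

To bound traces from above, let $\beta(\mathcal B)$ be the second largest of $\|B_{(1)}\|_\ast,\dots,\|B_{(N)}\|_\ast$, and let
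\[
\gamma(\mathcal A):=\inf\Big\{\sum_h\beta(\mathcal B_h) : \mathcal A=\sum_h\mathcal B_h\Big\},
\]
the infimum being over finite sums. The function $\gamma$ is positively homogeneous and subadditive, and it does not increase when zero slices are added.

\begin{lemma}[Comparison]\label{lem:compare}
We have $\|\mathcal A\|\leq\tr_3(\mathcal A)\leq\tr_2(\mathcal A)\leq\gamma(\mathcal A)\leq\|\mathcal A\|_\ast$.
\end{lemma}

\begin{proof}
Only the third inequality needs an argument. If $\mathcal D$ is orthonormal in modes $i$ and $j$, then $\|D_{(i)}\|=\|D_{(j)}\|=1$. Hence $\langle\mathcal B,\mathcal D\rangle\leq\min\{\|B_{(i)}\|_\ast,\|B_{(j)}\|_\ast\}\leq\beta(\mathcal B)$ for every $\mathcal B$. Now sum over the pieces $\mathcal B_h$.
\end{proof}

Large traces will be found by greedy orthogonal deflation, a familiar procedure (cf.\ \cite{kolda}).

\begin{lemma}[Deflation]\label{lem:deflation}
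Let $\mathcal B\neq0$, and suppose that $\|B_{(i)}\|\leq\kappa$ for all $i$ in a set $T$ of three modes. Then there is a $3$-diagonal $\mathcal D$ such that
\[
\|\mathcal B\|_{\HS}^4\leq6\kappa^2\,\|\mathcal B\|_\ast\,\langle\mathcal B,\mathcal D\rangle ,
\]
and for each $i\in T$ its mode $i$ vectors are orthonormal and lie in the column space of $B_{(i)}$.
\end{lemma}

\begin{proof}
Put $\mathcal B_0=\mathcal B$. If $\mathcal B_r\neq0$, choose unit vectors $\mathbf u_{1,r},\dots,\mathbf u_{N,r}$ attaining the spectral norm of $\mathcal B_r$. Each $\mathbf u_{i,r}$ lies in the column space of the mode $i$ flattening of $\mathcal B_r$, since otherwise projecting and rescaling it would increase the value. Obtain $\mathcal B_{r+1}$ from $\mathcal B_r$ by projecting onto $\mathbf u_{i,r}^\perp$ in each mode $i\in T$.

By induction, for $i\in T$ the vectors $\mathbf u_{i,0},\mathbf u_{i,1},\dots$ are orthonormal and lie in the column space of $B_{(i)}$. So the process reaches $0$ after finitely many steps. The earlier projections fix $\mathbf u_{i,r}$, and therefore
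\[
\langle\mathcal B,\mathbf u_{1,r}\otimes\dots\otimes\mathbf u_{N,r}\rangle=\|\mathcal B_r\|\geq\frac{\|\mathcal B_r\|_{\HS}^2}{\|\mathcal B_r\|_\ast}\geq\frac{\|\mathcal B_r\|_{\HS}^2}{\|\mathcal B\|_\ast}.
\]
Each single projection lowers the squared Hilbert--Schmidt norm by at most $\kappa^2$. With $h=\|\mathcal B\|_{\HS}^2$, this gives
\[
\sum_r\|\mathcal B_r\|_{\HS}^2\geq\sum_{r\geq0}\max\{h-3r\kappa^2,0\}\geq\frac{h^2}{6\kappa^2}.
\]
Take $\mathcal D=\sum_r\mathbf u_{1,r}\otimes\dots\otimes\mathbf u_{N,r}$.
\end{proof}

\section{Levels of the Matrix Flattenings}\label{sec:levels}
Say that $\mathcal A$ is in \textit{normal form} if, for each $i$, the rows of $A_{(i)}$ are pairwise orthogonal with lengths $\sigma_{i,1}\geq\sigma_{i,2}\geq\dots>0$. Any nonzero tensor is brought to this form by passing to the left singular vectors of each flattening and deleting zero slices. This is the higher order singular value decomposition \cite{hosvd}. It preserves $\|\mathcal A\|_\ast$ and $\boldsymbol\rho(\mathcal A)$, and does not increase $\tr_3(\mathcal A)$. In normal form,
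\begin{equation}\label{weight}
\sum_{\mathbf n}\frac{a_{\mathbf n}^2}{\sigma_{i,n_i}}=\sum_n\sigma_{i,n}=\|A_{(i)}\|_\ast .
\end{equation}
We call $a_{\mathbf n}^2/\sigma_{i,n_i}$ the \textit{$i$-weight} of $\mathbf n$.

A \textit{system of levels} consists of nondecreasing functions $\ell_i:\{1,\dots,I_i\}\to\{1,2,\dots\}$, one for each mode. An index $\mathbf n$ is \textit{$i$-admissible} if
\[
\ell_j(n_j)\leq\ell_i(n_i)\ \text{ for all }j\neq i,\quad\text{with equality for at most one }j\neq i .
\]
A matrix of the shape of $A_{(i)}$ is $i$-admissible if it vanishes at all indices that are not $i$-admissible.

We first show that, when the trace is small, little $i$-weight lies outside the $i$-admissible indices. The proof cuts the singular values at randomly placed points, in the spirit of Connes' averaging over spectral projections \cite{connes}.

\begin{proposition}[Levels]\label{prop:levels}
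Let $\mathcal A$ be in normal form, with $\|\mathcal A\|_\ast=1$ and $\tr_3(\mathcal A)\leq\delta<1$. Then there is a system of levels such that, for every $i$, the indices that are not $i$-admissible have total $i$-weight at most $4N^2/\log(1/\delta)$.
\end{proposition}

\begin{proof}
Let $L=\frac14\log(1/\delta)$. For $\xi\in[1,2)$ define
\[
\ell_i(n)=\big\lfloor L^{-1}\log(1/\sigma_{i,n})+\xi\big\rfloor .
\]
All $\sigma_{i,n}$ are at most $1$, so this is a system of levels. An index $\mathbf n$ can fail to be $i$-admissible in two ways.

The first is that $\ell_j(n_j)>\ell_i(n_i)$ for some $j$. If $\xi$ is uniformly distributed, then for given $i$, $j$ and $\mathbf n$ this has probability at most
\[
\frac1L\max\Big\{\log\frac{\sigma_{i,n_i}}{\sigma_{j,n_j}},0\Big\}\leq\frac{\sigma_{i,n_i}}{eL\,\sigma_{j,n_j}} .
\]
By \eqref{weight} in mode $j$, the expected $i$-weight of such indices is at most $1/(eL)$. Fix $\xi$ for which the sum of these weights over all pairs $i\neq j$ is at most $N(N-1)/(eL)$.

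The second is that $\mathbf n$ has the same level in all the modes of a three-element set $T$ containing $i$. Fix $T$. Let $\mathcal A_t$ keep the entries of $\mathcal A$ whose levels in the modes of $T$ all equal $t$, and vanish elsewhere. The singular values of level $t$ lie in $(e^{-L}\kappa_t,\kappa_t]$, where $\kappa_t=e^{-L(t-\xi)}$. Thus the flattenings of $\mathcal A_t$ in the modes of $T$ have spectral norm at most $\kappa_t$.

Apply Lemma~\ref{lem:deflation} to each nonzero $\mathcal A_t$, and call the result $\mathcal D_t$. In the modes of $T$, the vectors of $\mathcal D_t$ are supported on level $t$. Hence $\sum_t\mathcal D_t$ is a $3$-diagonal, and
\[
\sum_t\langle\mathcal A_t,\mathcal D_t\rangle=\Big\langle\mathcal A,\sum_t\mathcal D_t\Big\rangle\leq\delta .
\]
Also $\sum_t\|\mathcal A_t\|_\ast\leq1$ by Lemma~\ref{lem:blocks}. By the Cauchy--Schwarz inequality, the $i$-weight of the indices in question is at most
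\[
e^L\sum_t\frac{\|\mathcal A_t\|_{\HS}^2}{\kappa_t}\leq e^L\sum_t\sqrt{6\|\mathcal A_t\|_\ast\langle\mathcal A_t,\mathcal D_t\rangle}\leq e^L\sqrt{6\delta}=\sqrt6\,e^{-L}\leq\frac{\sqrt6}{eL}.
\]
There are $\binom{N-1}2$ choices of $T$. The two contributions add up to at most $(1+\sqrt6/2)N^2/(eL)\leq N^2/L$.
\end{proof}

The matrix that certifies $\|A_{(i)}\|_\ast$ is obtained by normalizing the rows of $A_{(i)}$. Deleting its inadmissible entries may increase its spectral norm. The next lemma repairs this by adding to each row only multiples of earlier rows, and rescaling.

\begin{lemma}[Triangular Correction]\label{lem:triangular}
Let $Z$ be a matrix with orthonormal rows $\mathbf z_n$, and let $Y$ be a matrix of the same size with rows $\mathbf y_n$. Suppose that $\sigma_n\geq0$, $\sum_n\sigma_n\leq1$ and $\sum_n\sigma_n\|\mathbf y_n\|^2\leq\tau^2$, where $\tau>0$. Then there is a lower triangular matrix $R$ such that $C=R(Z-Y)$ has $\|C\|\leq1$ and its rows $\mathbf c_n$ satisfy
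\[
\sum_n\sigma_n\langle\mathbf c_n,\mathbf z_n\rangle\geq\sum_n\sigma_n-\tfrac52\tau .
\]
\end{lemma}

\begin{proof}
Let $G=I+\tau^{-1}YY^{\mathsf T}$, and let $M=(m_{nk})$ be the inverse of its lower triangular Cholesky factor. Then
\begin{equation}\label{cholesky}
MM^{\mathsf T}+\tau^{-1}MYY^{\mathsf T}M^{\mathsf T}=I .
\end{equation}
Put $R=M/\sqrt{1+\tau}$. For any vector $\mathbf v$, the Cauchy--Schwarz inequality and \eqref{cholesky} give
\[
\|(Z-Y)^{\mathsf T}M^{\mathsf T}\mathbf v\|\leq\|M^{\mathsf T}\mathbf v\|+\|Y^{\mathsf T}M^{\mathsf T}\mathbf v\|\leq\sqrt{1+\tau}\,\|\mathbf v\| .
\]
So $\|C\|\leq1$.

The $n$th diagonal entry of the Cholesky factor is positive and at most $\sqrt{G_{nn}}$, while $m_{nn}\leq1$ by \eqref{cholesky}. Therefore
\[
m_{nn}\geq m_{nn}^2\geq1/G_{nn}\geq1-\|\mathbf y_n\|^2/\tau .
\]
By \eqref{cholesky} again, the $n$th row of $MY$ has squared length at most $\tau(1-m_{nn}^2)\leq\|\mathbf y_n\|^2$. The $n$th row of $MZ$ has inner product $m_{nn}$ with $\mathbf z_n$. Hence
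\[
\sqrt{1+\tau}\sum_n\sigma_n\langle\mathbf c_n,\mathbf z_n\rangle\geq\sum_n\sigma_n\big(1-\|\mathbf y_n\|^2/\tau-\|\mathbf y_n\|\big)\geq\sum_n\sigma_n-2\tau .
\]
The result follows because $1-\tau/2\leq(1+\tau)^{-1/2}\leq1$.
\end{proof}

\section{Bounds for the Flattening Nuclear Norms}\label{sec:bound}
Define
\[
\mathfrak K_N:=\Big\{\mathbf b\in[0,1]^N : \sum_{i=1}^N\sqrt{1-b_i^2}\geq N-2\Big\}.
\]
This set is compact and convex. It arises from the following inequality for rank one tensors.

\begin{lemma}[Rank One Tensors]\label{lem:rankone}
Fix a system of levels, and for each $i$ let $C_i$ be an $i$-admissible matrix with $\|C_i\|\leq1$. For unit vectors $\mathbf x_1,\dots,\mathbf x_N$ put $\mathbf w_i=\bigotimes_{j\neq i}\mathbf x_j$ and $b_i=|\mathbf x_i^{\mathsf T}C_i\mathbf w_i|$. Then $\mathbf b\in\mathfrak K_N$.
\end{lemma}

\begin{proof}
Let $m$ be the largest level. For $t=0,\dots,m$ put
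\[
P_i(t)=\sum_{n:\,\ell_i(n)\leq t}(\mathbf x_i)_n^2,\qquad Q_i(t)=\sum_{n:\,\ell_i(n)\leq t}(C_i\mathbf w_i)_n^2 ,
\]
and extend these functions to $[0,m]$ by linear interpolation. They are nondecreasing and vanish at $0$, with $P_i(m)=1$ and $Q_i(m)\leq1$. Write $\Delta f(t)=f(t)-f(t-1)$ and $W_i=\prod_{j\neq i}P_j$.

We claim that $Q_i\leq W_i$ on $[0,m]$. Let $t\geq1$ be an integer. The rows of $C_i$ of level at most $t$ are supported on the columns whose levels are all at most $t$, with at most one equal to $t$. Since $\|C_i\|\leq1$, the number $Q_i(t)$ is at most the squared length of $\mathbf w_i$ on those columns. That is,
\begin{equation}\label{tangent}
Q_i(t)\leq W_i(t-1)+q_i(t),\qquad\text{where }\ q_i(t):=\sum_{j\neq i}\Delta P_j(t)\prod_{k\neq i,j}P_k(t-1).
\end{equation}
For $0\leq u\leq1$, expanding the product gives $W_i(t-1+u)\geq W_i(t-1)+u\,q_i(t)$. Taking $u=1$ shows that $Q_i\leq W_i$ at the integers. Then
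\[
Q_i(t-1+u)=(1-u)Q_i(t-1)+uQ_i(t)\leq W_i(t-1)+u\,q_i(t)\leq W_i(t-1+u),
\]
which proves the claim.

Let $\Omega_i=\{P_iQ_i>0\}$. This set is empty or an interval $(t_0,m]$, and $P_i'Q_i'=0$ almost everywhere outside it. Put
\[
p_i=\frac12\int_{\Omega_i}P_i'\sqrt{Q_i/P_i},\qquad\bar p_i=\frac12\int_{\Omega_i}Q_i'\sqrt{P_i/Q_i}.
\]
Then $p_i+\bar p_i=\int_{\Omega_i}(\sqrt{P_iQ_i})'\leq1$. Applying the Cauchy--Schwarz inequality first on each level and then to the integral, we get
\[
b_i\leq\sum_{t=1}^m\sqrt{\Delta P_i(t)\,\Delta Q_i(t)}=\int_{\Omega_i}\sqrt{P_i'Q_i'}\leq2\sqrt{p_i\bar p_i}\leq2\sqrt{p_i(1-p_i)} .
\]
It follows that $\sqrt{1-b_i^2}\geq1-2p_i$.

Finally, let $\Pi=P_1\cdots P_N$. By the claim, $\Pi>0$ and $\sqrt{Q_i/P_i}\leq\sqrt\Pi/P_i$ on $\Omega_i$. Therefore
\[
\sum_i2p_i\leq\int_{\{\Pi>0\}}\sqrt\Pi\,\sum_i\frac{P_i'}{P_i}=\int_{\{\Pi>0\}}\frac{\Pi'}{\sqrt\Pi}=2,
\]
and so $\sum_i\sqrt{1-b_i^2}\geq N-2$.
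\end{proof}

\begin{proposition}[Upper Bound]\label{prop:upper}
Let $\mathcal A\neq0$ be an $N$-tensor with $\tr_3(\mathcal A)\leq\delta\|\mathcal A\|_\ast$, where $0<\delta<1$. Then there is $\mathbf b\in\mathfrak K_N$ such that
\[
\rho_i(\mathcal A)\leq b_i+\frac{5N}{\sqrt{\log(1/\delta)}},\quad\text{for all }i=1,\dots,N .
\]
\end{proposition}

\begin{proof}
We may assume that $\mathcal A$ is in normal form and $\|\mathcal A\|_\ast=1$. Take the levels of Proposition~\ref{prop:levels}, and put $\tau=2N/\sqrt{\log(1/\delta)}$.

Fix $i$. Let $Z$ be $A_{(i)}$ with its rows normalized, and let $Y$ be $Z$ with its $i$-admissible entries replaced by zero. Then $\sum_n\sigma_{i,n}\|\mathbf y_n\|^2$ is the $i$-weight of the inadmissible indices, which is at most $\tau^2$. Lemma~\ref{lem:triangular} gives $C_i=R(Z-Y)$ with
\[
\|C_i\|\leq1,\qquad\langle A_{(i)},C_i\rangle\geq\rho_i(\mathcal A)-\tfrac52\tau .
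\]
The matrix $Z-Y$ is $i$-admissible. A column that is admissible for one row is admissible for all later rows, because $\ell_i$ is nondecreasing. As $R$ is lower triangular, $C_i$ is $i$-admissible too.

Now take an optimal decomposition \eqref{decomp}, so that $\sum_s\lambda_s=1$. Lemma~\ref{lem:rankone} assigns a point $\mathbf b^{(s)}\in\mathfrak K_N$ to its $s$th rank one tensor. Then $\mathbf b=\sum_s\lambda_s\mathbf b^{(s)}$ lies in $\mathfrak K_N$, and $\langle A_{(i)},C_i\rangle\leq b_i$ for every $i$.
\end{proof}

The set $\mathfrak K_N$ is preserved by decreasing coordinates within $[0,1]$. So Proposition~\ref{prop:upper} shows that
\begin{equation}\label{limit}
\text{if }\ \tr_3(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0,\ \text{ then every limit point of }\boldsymbol\rho(\mathcal A_k)\text{ lies in }\mathfrak K_N .
\end{equation}

We turn to the examples. Each mode will carry a superposition of many tensor powers of one random vector. Spreading a vector over many scales, so that a shift is hard to detect, is also the idea behind the embezzling states of \cite{vandam}. For probability distributions on the integers, let
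\[
\aff(\mu,\nu):=\sum_d\sqrt{\mu(d)\nu(d)}
\]
be their Hellinger affinity. Given distributions $\mu_1,\dots,\mu_N$, we write $\nu_i$ for the convolution of the $\mu_j$ with $j\neq i$.

\begin{lemma}[Moment Tensors]\label{lem:moment}
Let $\mu_1,\dots,\mu_N$ be finitely supported probability distributions on the positive integers. For every $\varepsilon>0$ there is an $N$-tensor $\mathcal A$ with
\[
\|\mathcal A\|_\ast\leq1,\qquad\gamma(\mathcal A)\leq\varepsilon,\qquad\|A_{(i)}\|_\ast\geq\aff(\mu_i,\nu_i)\ \text{ for all }i .
\]
\end{lemma}

\begin{proof}
Let $\mathbf z$ be uniformly distributed on $\{\pm n^{-1/2}\}^n$. Define
\[
H_i=\bigoplus_{d:\,\mu_i(d)>0}(\mathbb R^n)^{\otimes d},\qquad
\mathbf x_i=\bigoplus_d\sqrt{\mu_i(d)}\,\mathbf z^{\otimes d}\in H_i,\qquad
\mathcal A=\mathbb E\,[\mathbf x_1\otimes\dots\otimes\mathbf x_N].
\]
The $\mathbf x_i$ are unit vectors, so $\|\mathcal A\|_\ast\leq1$.

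The space $\bigotimes_{j\neq i}H_j$ is an orthogonal sum over tuples $(d_j)_{j\neq i}$, and the summand of a tuple with $\sum_jd_j=d$ is a copy of $(\mathbb R^n)^{\otimes d}$. Define a linear map $U:H_i\to\bigotimes_{j\neq i}H_j$ as follows. If $\nu_i(d)=0$, then $U$ vanishes on $(\mathbb R^n)^{\otimes d}$. Otherwise it sends $\mathbf y\in(\mathbb R^n)^{\otimes d}$ to the vector with component
\[
\Big(\prod_{j\neq i}\mu_j(d_j)\Big/\nu_i(d)\Big)^{1/2}\mathbf y
\]
in each summand with $\sum_jd_j=d$, and zero elsewhere. This map is isometric on each such $(\mathbb R^n)^{\otimes d}$, and different $d$ have orthogonal images. Hence $\|U\|\leq1$. For every $\mathbf z$ we have $\langle U\mathbf x_i,\bigotimes_{j\neq i}\mathbf x_j\rangle=\aff(\mu_i,\nu_i)$. Taking expectations gives the bound for $\|A_{(i)}\|_\ast$.

Split $\mathcal A$ into blocks indexed by $(d_1,\dots,d_N)$; their number does not depend on $n$. Let $\mathcal B$ be one block, and let $D=d_1+\dots+d_N$. If $\mathbf z'$ is an independent copy of $\mathbf z$, then $n\langle\mathbf z,\mathbf z'\rangle$ is a sum of $n$ independent signs. By Khintchine's inequality,
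\[
\|\mathcal B\|_{\HS}^2\leq\mathbb E\,|\langle\mathbf z,\mathbf z'\rangle|^D=O(n^{-D/2}).
\]
The rank of $B_{(i)}$ is at most $n^{d_i}$, so $\|B_{(i)}\|_\ast=O(n^{(2d_i-D)/4})$. Since $N\geq3$ and all $d_j\geq1$, at most one mode has $2d_i\geq D$. Hence $\beta(\mathcal B)=O(n^{-1/4})$, and $\gamma(\mathcal A)\leq\varepsilon$ for large $n$.
\end{proof}

\begin{lemma}[Distributions]\label{lem:distributions}
Let $p_1,\dots,p_N\geq0$ have sum $1$, and let $\varepsilon>0$. There are finitely supported probability distributions $\mu_1,\dots,\mu_N$ on the positive integers such that
\[
\aff(\mu_i,\nu_i)\geq2\sqrt{p_i(1-p_i)}-\varepsilon,\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Take integers $m\geq2$ and $M>N+1$. For $t=1,\dots,m$ let
\[
J_t=\{M^{t-1}+1,\dots,M^t\},\qquad P_j(t)=(t/m)^{p_j},
\]
and put $P_j(0)=0$. Let $\mu_j$ spread the mass $\Delta P_j(t)$ uniformly over $J_t$.

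Fix $i$ and $t\geq2$, and let $X_j$, $j\neq i$, be independent with laws $\mu_j$. The probability that one of them lies in $J_t$ and all the others lie in earlier intervals is the number $q_i(t)$ defined in \eqref{tangent}. Condition on this event, on which variable lies in $J_t$, and on the values of the others. The sum of all the $X_j$ is then uniform on $J_t+h$ for some $0\leq h\leq NM^{t-1}$. Hence $\nu_i(d)\geq q_i(t)/|J_t|$ for all $d\in J_t$ with $d>(N+1)M^{t-1}$. These $d$ form a fraction $1-N/(M-1)$ of $J_t$, and so
\[
\aff(\mu_i,\nu_i)\geq\Big(1-\frac N{M-1}\Big)\sum_{t=2}^m\sqrt{\Delta P_i(t)\,q_i(t)} .
\]
By the mean value theorem, $\Delta P_j(t)\geq p_jP_j(t-1)/t$ for $t\geq2$. Therefore
\[
\Delta P_i(t)\,q_i(t)\geq\frac{p_i(1-p_i)}{t^2}\prod_{j=1}^NP_j(t-1)=p_i(1-p_i)\,\frac{t-1}{mt^2}.
\]
Since $m^{-1/2}\sum_{t=2}^m\sqrt{t-1}/t\to2$, it suffices to take $m$ and $M$ large.
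\end{proof}

Call $\mathbf b\in[0,1]^N$ \textit{attainable} if there are nonzero $N$-tensors $\mathcal A_k$ with $\boldsymbol\rho(\mathcal A_k)\to\mathbf b$ and $\gamma(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.

\begin{proposition}[Lower Bound]\label{prop:lower}
The attainable points form a convex set. It contains every $\mathbf b\in[0,1]^N$ with $\sum_i\sqrt{1-b_i^2}=N-2$.
\end{proposition}

\begin{proof}
Let $\|\mathcal A\|_\ast=\|\mathcal B\|_\ast=1$ and $0\leq\lambda\leq1$. The direct sum $\mathcal C=\lambda\mathcal A\oplus(1-\lambda)\mathcal B$ has nuclear norm $1$ by Lemma~\ref{lem:blocks}. Its flattenings are block diagonal up to zero columns, so
\[
\boldsymbol\rho(\mathcal C)=\lambda\boldsymbol\rho(\mathcal A)+(1-\lambda)\boldsymbol\rho(\mathcal B).
\]
Also $\gamma(\mathcal C)\leq\lambda\gamma(\mathcal A)+(1-\lambda)\gamma(\mathcal B)$. This proves convexity.

For $\mathbf b$ as in the statement, put $p_i=\frac12(1-\sqrt{1-b_i^2})$. Then $\sum_ip_i=1$ and $b_i=2\sqrt{p_i(1-p_i)}$. Lemmas~\ref{lem:moment} and \ref{lem:distributions} give tensors $\mathcal A_k$ with $\|\mathcal A_k\|_\ast\leq1$, with $\gamma(\mathcal A_k)\leq1/k$, and with mode $i$ flattening of nuclear norm at least $b_i-1/k$. As $\mathbf b\neq\mathbf 0$, the norms $\|\mathcal A_k\|_\ast$ are bounded away from zero for large $k$. Hence $\gamma(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.

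Any limit point $\mathbf b'$ of $\boldsymbol\rho(\mathcal A_k)$ satisfies $b_i'\geq b_i$ for all $i$. It lies in $\mathfrak K_N$ by Lemma~\ref{lem:compare} and \eqref{limit}. The function $\sqrt{1-b^2}$ is strictly decreasing on $[0,1]$, so $\mathbf b'=\mathbf b$.
\end{proof}

The two propositions combine to give the main result.

\begin{theorem}[The Region]\label{thm:region}
For $\mathbf b\in[0,1]^3$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sqrt{1-b_1^2}+\sqrt{1-b_2^2}+\sqrt{1-b_3^2}\geq1$.
\item[(ii)] There are nonzero real $3$-tensors $\mathcal A_k$, of arbitrary dimensions, with $\boldsymbol\rho(\mathcal A_k)\to\mathbf b$ and $\tr_3(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.
\item[(iii)] There are such tensors with $\boldsymbol\rho(\mathcal A_k)\to\mathbf b$ and $\tr_2(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare}, (iii) implies (ii), and by \eqref{limit}, (ii) implies (i). It remains to show that every point of $\mathfrak K_3$ is attainable, since this gives (iii) by Lemma~\ref{lem:compare}.

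By Proposition~\ref{prop:lower}, it suffices to treat the extreme points at which (i) is strict. Near such a point $\mathfrak K_3$ coincides with the cube $[0,1]^3$, so the point is a vertex of the cube. It is therefore $\mathbf 0$ or a standard basis vector.

Let $\mathcal A\in\mathbb R^{n^2\times n\times n}$ be the tensor whose flattening $A_{(1)}$ is the identity. Then $\|\mathcal A\|_\ast=\|A_{(1)}\|_\ast=n^2$. The other two flattenings have nuclear norm at most $\sqrt n\,\|\mathcal A\|_{\HS}=n^{3/2}$, and hence $\gamma(\mathcal A)\leq n^{3/2}$. So $(1,0,0)$ is attainable, and so are its permutations.

Let $\mathcal A\in\mathbb R^{n^2\times n^2\times n^2}$ be the tensor of the form $\operatorname{trace}(X_1X_2X_3)$ on $n\times n$ matrices. Its spectral norm is at most $1$, so $\|\mathcal A\|_\ast\geq\|\mathcal A\|_{\HS}^2=n^3$ (cf.\ \cite{derksen}). Every flattening has nuclear norm at most $n\|\mathcal A\|_{\HS}=n^{5/2}$. So $\mathbf 0$ is attainable.
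\end{proof}

\begin{corollary}[The Threshold]\label{cor:threshold}
For every real $3$-tensor $\mathcal A$ and every $\varepsilon>0$,
\[
\|\mathcal A\|_{\#}\geq\Big(\frac{2\sqrt2}3+\varepsilon\Big)\|\mathcal A\|_\ast
\quad\Longrightarrow\quad
\tr_3(\mathcal A)\geq e^{-225/\varepsilon^2}\|\mathcal A\|_\ast .
\]
On the other hand, there are real $3$-tensors $\mathcal A_k$ with $\|\mathcal A_k\|_{\#}/\|\mathcal A_k\|_\ast\to2\sqrt2/3$ and $\tr_2(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.
\end{corollary}

\begin{proof}
We may assume that $\mathcal A\neq0$ and $\delta=\tr_3(\mathcal A)/\|\mathcal A\|_\ast<1$. If $\bar b$ is the mean of the coordinates of a point of $\mathfrak K_3$, concavity gives $\sqrt{1-\bar b^2}\geq1/3$, that is, $\bar b\leq2\sqrt2/3$. Proposition~\ref{prop:upper} then gives $\varepsilon\leq15/\sqrt{\log(1/\delta)}$, which is the first assertion. For the second, apply Theorem~\ref{thm:region} with $b_1=b_2=b_3=2\sqrt2/3$.
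\end{proof}

The hypothesis of Corollary~\ref{cor:threshold} can be checked with any upper bound in place of $\|\mathcal A\|_\ast$, for instance the one that \cite{hu} computes from matrix singular value decompositions. The tensors of Lemma~\ref{lem:moment} have nonnegative entries, and they are symmetric when the $\mu_i$ coincide. So the threshold is the same for symmetric nonnegative tensors.

The point $(1,1,0)$ of $\mathfrak K_3$ shows how different exact and approximate tightness are. The first half of the next proof is the inner product argument of the no-cloning theorem \cite{wootters}; compare also \cite{thapliyal}.

\begin{corollary}[Two Flattenings]\label{cor:two}
If a real $3$-tensor has $\rho_1(\mathcal A)=\rho_2(\mathcal A)=1$, then $\tr_2(\mathcal A)=\|\mathcal A\|_\ast$. However, there are real $3$-tensors with $\rho_1(\mathcal A_k)\to1$, $\rho_2(\mathcal A_k)\to1$ and $\tr_2(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$.
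\end{corollary}

\begin{proof}
Let $\mathcal A=\sum_s\lambda_s\mathbf x_s\otimes\mathbf y_s\otimes\mathbf z_s$ be optimal in \eqref{decomp}. Choose $U$ with $\|U\|=1$ and $\langle A_{(1)},U\rangle=\sum_s\lambda_s$. Then $\mathbf x_s^{\mathsf T}U(\mathbf y_s\otimes\mathbf z_s)=1$ for all $s$, so $U(\mathbf y_s\otimes\mathbf z_s)=\mathbf x_s$ and $U^{\mathsf T}\mathbf x_s=\mathbf y_s\otimes\mathbf z_s$. This and the same argument in mode $2$ give
\[
\langle\mathbf x_s,\mathbf x_t\rangle=\langle\mathbf y_s,\mathbf y_t\rangle\langle\mathbf z_s,\mathbf z_t\rangle,\qquad
\langle\mathbf y_s,\mathbf y_t\rangle=\langle\mathbf x_s,\mathbf x_t\rangle\langle\mathbf z_s,\mathbf z_t\rangle .
\]
Thus $\mathbf x_s\perp\mathbf x_t$ and $\mathbf y_s\perp\mathbf y_t$ unless $\mathbf z_s=\pm\mathbf z_t$. Group the terms by the line spanned by $\mathbf z_s$, and take a singular value decomposition in each group. We get $\mathcal A=\sum_r\alpha_r\mathbf u_r\otimes\mathbf v_r\otimes\mathbf w_r$, with $\alpha_r>0$, unit vectors $\mathbf w_r$, and orthonormal families $\{\mathbf u_r\}$ and $\{\mathbf v_r\}$. Hence $\tr_2(\mathcal A)\geq\sum_r\alpha_r\geq\|\mathcal A\|_\ast$, and equality holds by Lemma~\ref{lem:compare}.

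The second assertion is Theorem~\ref{thm:region} for $\mathbf b=(1,1,0)$.
\end{proof}

\section{Generalization}\label{sec:general}
Propositions~\ref{prop:upper} and \ref{prop:lower} hold for all $N\geq3$. To extend Theorem~\ref{thm:region}, we need the two examples in its proof in higher order.

\begin{lemma}\label{lem:vertices}
For every $N\geq3$, the origin and the standard basis vectors of $\mathbb R^N$ are attainable.
\end{lemma}

\begin{proof}
Let $\mathcal A\in\mathbb R^{n^{N-1}\times n\times\dots\times n}$ have $A_{(1)}$ equal to the identity. It is a sum of $n^{N-1}$ unit rank one tensors, so $\|\mathcal A\|_\ast=\|A_{(1)}\|_\ast=n^{N-1}$. The other flattenings have nuclear norm at most $\sqrt n\,\|\mathcal A\|_{\HS}=n^{N/2}=o(n^{N-1})$, and this also bounds $\gamma(\mathcal A)$. Letting $n\to\infty$ and permuting the modes gives the basis vectors.

For the origin, take the tensor of the form $\operatorname{trace}(X_1\cdots X_N)$ on $n\times n$ matrices. It has $n^N$ nonzero entries, all equal to $1$. Its spectral norm is at most $1$, because $|\operatorname{trace}(X_1\cdots X_N)|\leq\prod_i\|X_i\|_{\HS}$. So its nuclear norm is at least $n^N$. Each flattening has $n^2$ rows, and hence nuclear norm at most $n^{1+N/2}=o(n^N)$.
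\end{proof}

\begin{theorem}[General Region]\label{thm:general}
Let $N\geq3$ and $r\in\{2,3\}$. The limits of $\boldsymbol\rho(\mathcal A_k)$ along sequences of nonzero real $N$-tensors, of arbitrary dimensions, with $\tr_r(\mathcal A_k)/\|\mathcal A_k\|_\ast\to0$ are exactly the points $\mathbf b\in[0,1]^N$ with
\[
\sum_{i=1}^N\sqrt{1-b_i^2}\geq N-2 .
\]
Moreover, for every real $N$-tensor $\mathcal A$ and every $\varepsilon>0$,
\[
\|\mathcal A\|_{\#}\geq\Big(\frac{2\sqrt{N-1}}N+\varepsilon\Big)\|\mathcal A\|_\ast
\quad\Longrightarrow\quad
\tr_3(\mathcal A)\geq e^{-25N^2/\varepsilon^2}\|\mathcal A\|_\ast .
\]
No constant smaller than $2\sqrt{N-1}/N$ gives a positive lower bound for $\tr_3(\mathcal A)/\|\mathcal A\|_\ast$ that is independent of the dimensions.
\end{theorem}

\begin{proof}
Every such limit lies in $\mathfrak K_N$ by Lemma~\ref{lem:compare} and \eqref{limit}. An extreme point of $\mathfrak K_N$ either satisfies the defining inequality with equality, or is a vertex of the cube with at most one nonzero coordinate. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:vertices}, all of $\mathfrak K_N$ is therefore attainable. Lemma~\ref{lem:compare} completes the proof of the first assertion.

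By concavity, the mean $\bar b$ of the coordinates of a point of $\mathfrak K_N$ satisfies $\sqrt{1-\bar b^2}\geq1-2/N$, that is, $\bar b\leq2\sqrt{N-1}/N$. The implication now follows from Proposition~\ref{prop:upper}, as in Corollary~\ref{cor:threshold}. The constant is optimal because the point with all coordinates equal to $2\sqrt{N-1}/N$ lies in $\mathfrak K_N$.
\end{proof}

We leave two questions open. We do not know whether the error term in Proposition~\ref{prop:upper} can be replaced by a power of $\delta$. For $N\geq4$, we have also not determined the region obtained by excluding only those diagonals that are orthonormal in all $N$ modes.

\end{document}
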